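# A strict minimax inequality criterion of arbitrary order and a phase rule for global minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ricceri's criterion for the strict minimax inequality yields one parameter at which a function has two global minima. We prove a criterion of every order $m$, with an explicit threshold. For $m=1$ it is necessary and sufficient, and it contains Ricceri's. We then show that the inequality of order $m$ forces $m+1$ global minima on a whole set of parameters, and we give a sharp bound for the codimension of this set. A sample consequence follows.

Let $X$ be a compact set of dimension at most $d$ in an $n$-dimensional normed space, and suppose that its Chebyshev radius exceeds the supremum of the radii of its subsets of at most $m$ points. Then the points having at least $m+1$ farthest points in $X$ form a non-empty set of dimension at least $n-m(d+1)$.

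## 1. Introduction

Let $f$ be a real function on a product $X\times\Lambda$ of non-empty sets, and let $m$ be a positive integer. For non-empty $A\subseteq X$, set
$$\alpha(f,A)=\sup_{\lambda\in\Lambda}\inf_{x\in A}f(x,\lambda),\qquad \beta_m(f,A)=\inf\{\alpha(f,F):F\subseteq A,\ 1\le \operatorname{card}F\le m\}.$$
Thus
$$\inf_X\sup_\Lambda f=\beta_1(f,X)\ge\beta_2(f,X)\ge\dots\ge\alpha(f,X).$$
We call
$$\alpha(f,X)<\beta_m(f,X)\tag{1}$$
the *strict minimax inequality of order $m$*. For $m=1$ it is the usual strict minimax inequality.

A cover of $X$ by non-empty sets is *filtering* if any two of its members are contained in a third. The main theorem of Ricceri's paper [13] is the following criterion of order one.

**THEOREM A** ([13], Theorem 3.1). – *Let $\Lambda,Y$ be topological spaces and $y_0\in Y$. Let $\varphi:Y\to[0,+\infty[$ be lower semicontinuous, vanish exactly at $y_0$, and be bounded away from zero outside each neighbourhood of $y_0$. Let $\Psi:X\times\Lambda\to Y$ be such that each $\Psi(x,\cdot)$ is continuous, injective and open, and equals $y_0$ at a point $\lambda_x$, with $x\to\lambda_x$ non-constant. Let $J:X\to\mathbf R$ have a non-empty set $M_J$ of global minima, and put*
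$$\theta=\inf\left\{\frac{J(x)-J(u)}{\varphi(\Psi(x,\lambda_u))}:u\in M_J,\ x\in X,\ \lambda_x\ne\lambda_u\right\}.$$
*If $\mu>\theta$ and $f=J-\mu\,\varphi\circ\Psi$, then every filtering cover of $X$ has a member $A$ with*
$$\alpha(f,A)<\inf_{x\in A}\sup_{z\in A}f(x,\lambda_z)=\beta_1(f,A).$$

In [14], Theorem 4.1, the cover is only required to have a member containing any two given points. A different criterion of order one, based on symmetry, appears in [16]. Such criteria are used together with the next result, which improves on a theorem of Mosconi [11] and on Theorem 3.2 of [13]. See also [15] for a version that allows perturbations.

**THEOREM B** ([14], Theorems 1.1 and 1.2). – *Let $X$ be a topological space and $\Lambda$ a convex set in a topological vector space. Let $f$ be lower semicontinuous and inf-compact in $X$, and either concave, or continuous and quasi-concave, in $\Lambda$. If $(1)$ holds with $m=1$, then some $f(\cdot,\lambda)$ has at least two global minima.*

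Here inf-compact means that all sublevel sets are compact. Theorems A and B give two minima at one parameter. We go further in three respects.

- Theorem 3.1 extends Theorem A to every order $m$, with an explicit threshold $\theta_m$. For $m=1$ the threshold is exact, and $J$ need not have a minimum.
- Theorem 3.2 shows that $(1)$ gives $m+1$ global minima. If $X$ is Hausdorff, this happens on a set of parameters of finite codimension. The codimension is at most $m(d+1)$ when the sets of minima have dimension at most $d$, and this is optimal for all $m$ and $d$. For $d=0$ it is the count in Gibbs' phase rule, obtained with no smoothness or genericity assumption.
- Theorem 3.4 shows that, at order one and for compact $X$, continuity can replace convexity altogether.

Throughout, dim is the covering dimension. For a subset $\Sigma$ of a convex set $\Lambda$, we write
$$\operatorname{codim}_\Lambda\Sigma\le s$$
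if there is a finite set $V\subseteq\Lambda$ such that, for every non-empty finite-dimensional convex set $S$ with $V\subseteq S\subseteq\Lambda$, the set $\Sigma\cap\operatorname{ri}S$ contains a non-empty compact set of dimension at least $\dim S-s$. Here $S$ carries the Euclidean topology and ri denotes the relative interior. If $\dim\Lambda=n$, this gives $\dim\Sigma\ge n-s$. If $\Lambda$ is infinite-dimensional, $\Sigma$ contains compact sets of arbitrarily large dimension.

The following three consequences are proved in Section 3.

**THEOREM 1.1.** – *Let $X$ be a non-empty compact set and $\Lambda$ a non-empty convex set in a real normed space. For $A\subseteq X$ put $\rho(A)=\inf_{\lambda\in\Lambda}\sup_{x\in A}\|x-\lambda\|$, and assume that*
$$\rho_m:=\sup\{\rho(F):F\subseteq X,\ 1\le\operatorname{card}F\le m\}<\rho(X).$$
*Let $J:X\to\mathbf R$ be bounded and lower semicontinuous, and let*
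$$\mu>\frac{\sup_XJ-\inf_XJ}{\rho(X)-\rho_m}.$$
*Then the set of all $\lambda\in\Lambda$ for which $x\to J(x)-\mu\|x-\lambda\|$ has at least $m+1$ global minima in $X$ has finite codimension in $\Lambda$. If $\dim X\le d$, its codimension is at most $m(d+1)$.*

For $m=1$, the non-emptiness of this set already gives Theorem 1.1 of [13] and Corollary 1 of [15], which extend Klee's theorem on farthest points [10].

**THEOREM 1.2.** – *Let $X$ be a reflexive real Banach space and $\Lambda$ a convex set with non-empty interior in a real Banach space. Let $f:X\times\Lambda\to\mathbf R$ be concave and upper semicontinuous in $\Lambda$. Let each $f(\cdot,\lambda)$ be $C^1$, coercive and sequentially weakly lower semicontinuous, and satisfy the Palais–Smale condition. Assume $(1)$ with $m=1$.*

*Then there are a non-empty open set $\Omega\subseteq\Lambda$ and $R>0$ such that, for every $\lambda\in\Omega$, the function $f(\cdot,\lambda)$ has at least three critical points of norm less than $R$.*

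For a real interval $\Lambda$, this is Ricceri's three critical points theorem [12]. His proof uses a theorem of Saint Raymond [17] on local minima, which is false already for two parameters ([13], Section 1). By Theorem 1.2, the conclusion about critical points holds nonetheless for any number of parameters.

**THEOREM 1.3.** – *Let $X$ be a finite-dimensional real Hilbert space and $J:X\to\mathbf R$ a $C^1$ function with $M_J\neq\emptyset$. Put*
$$\theta=\inf_{u\in M_J,\ x\ne u}\frac{J(x)-J(u)}{\|x-u\|^2},\qquad \eta=\liminf_{\|x\|\to+\infty}\frac{J(x)}{\|x\|^2}.$$
*If $2\theta<\mu<2\eta$, then the set of all $y\in X$ for which $J'(x)-\mu x=y$ has at least three solutions has non-empty interior.*

Theorem 1.2 of [13] gives one such $y$. Iannizzotto [8] answered in the negative a question of Ricceri on the uniqueness of such a parameter, and discussed the structure of the set of these parameters.

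The closest relatives of our dimension estimate are the results on propagation of singularities of Ambrosio, Cannarsa and Soner [2] and of Albano and Cannarsa [1]. They give local lower bounds for the singular sets of a semiconcave function on $\mathbf R^n$, under conditions on its superdifferential. In our setting the function $\inf_Xf$ need not be semiconcave.

Several of our tools are borrowed. The link between acyclic sets of minima and the minimax equality goes back to Debreu [7]. Spaces of formal barycentres were used in variational problems by Bahri and Coron [3], and Proposition 3.1 below is in substance contained in the work of Kallel and Karoui [9]. Proposition 3.2 follows Sklyarenko's sheaf-theoretic approach to the Vietoris–Begle theorem [18]. We also use fixed point arguments of Browder [5] and Klee [10].

## 2. Notations

Let $\Lambda$ be a topological space. We denote by $\mathcal C$ the class of all $c:X\times\Lambda\to[0,+\infty[$ such that each $c(x,\cdot)$ is lower semicontinuous and has infimum $0$. For $c\in\mathcal C$ and non-empty $A\subseteq X$, put
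$$\rho(A)=\inf_{\lambda\in\Lambda}\sup_{x\in A}c(x,\lambda),\qquad\rho_m(A)=\sup\{\rho(F):F\subseteq A,\ 1\le\operatorname{card}F\le m\},$$
and $\rho_m=\rho_m(X)$. Note that $\rho_1=0$.

Suppose that $\rho_m<+\infty$ and that $J:X\to\mathbf R$ is bounded below. With $\inf\emptyset=+\infty$, we put
$$\theta_m=\sup_{\lambda\in\Lambda}\ \inf\left\{\frac{J(x)-\inf_XJ}{c(x,\lambda)-\rho_m}:x\in X,\ c(x,\lambda)>\rho_m\right\}$$
and
$$f_\mu(x,\lambda)=J(x)-\mu c(x,\lambda).$$
We denote by $\mathcal A_m$ the class of all such pairs $(J,c)$ with the following property: a net $(\lambda_i)$ in $\Lambda$ has a cluster point whenever, for some $\kappa>0$,
$$\limsup_i c(x,\lambda_i)\le\rho_m+\kappa\,(J(x)-\inf_XJ)\quad\text{for all }x\in X.\tag{2}$$
Remarks 3.1 and 3.2 give sufficient conditions for this.

When $X$ is a topological space and $\Lambda$ is a convex set in a real vector space, $\mathcal B(X,\Lambda)$ is the class of all $f:X\times\Lambda\to\mathbf R$ such that:

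- each $f(\cdot,\lambda)$ is lower semicontinuous and inf-compact;
- each $f(x,\cdot)$ is either concave, or quasi-concave and continuous on every finite-dimensional convex subset of $\Lambda$.

We write $M(\lambda)$ for the set of global minima of $f(\cdot,\lambda)$, and put
$$\Sigma_m=\{\lambda\in\Lambda:\operatorname{card}M(\lambda)\ge m+1\}.$$

Let $K$ be a non-empty compact Hausdorff space. Its open cone is $CK=(K\times[0,+\infty[)/(K\times\{0\})$, and $tx$ denotes the class of $(x,t)$. The *symmetric join* of $K$ is
$$K^{[m]}=\Big\{(t_1x_1,\dots,t_mx_m)\in(CK)^m:\sum_it_i=1\Big\}\Big/\mathfrak S_m,$$
where the symmetric group $\mathfrak S_m$ permutes the coordinates. It is a compact Hausdorff space, and $K^{[1]}=K$. A continuous map $h:K\to K'$ induces a continuous map $h^{[m]}$, which is an embedding, or a surjection, if $h$ is.

Finally, $H^*$, $\tilde H^*$ and $H_c^*$ denote Čech (sheaf) cohomology, its reduced version and its compactly supported version. Coefficients are rational unless a sheaf is indicated. We use the following standard facts (see [4]), in which all spaces are locally compact Hausdorff.

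**(H1)** For a compact pair, $H^*(L,L')=H_c^*(L\setminus L')$. This cohomology is homotopy invariant. The cohomology of a decreasing intersection of compact spaces is the direct limit of their cohomologies.

**(H2)** The cross product gives $H_c^*(Z\times Z')=H_c^*(Z)\otimes H^*_c(Z')$ and is graded commutative. If a finite group acts on $Z$, then $H_c^*$ of the orbit space is the invariant part of $H_c^*(Z)$.

**(H3)** A proper map $\pi:Z\to U$ has a Leray spectral sequence $E_2^{a,b}=H_c^a(U;R^b\pi_*\mathbf Q)\Rightarrow H_c^{a+b}(Z)$. The stalk of $R^b\pi_*\mathbf Q$ at $\lambda$ is $H^b(\pi^{-1}(\lambda))$. Moreover, $H_c^*(U;\cdot)$ commutes with direct limits of sheaves.

**(H4)** If $Z$ is compact, or separable and metrizable, then $H_c^k(Z)=0$ for $k>\dim Z$.

## 3. Results and proofs

We begin with the criterion.

**THEOREM 3.1.** – *Let $(J,c)\in\mathcal A_m$. For each $\mu>0$, the following are equivalent:*

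*$(a_1)$ $\inf_{x\in X}f_\mu(x,\lambda)<\beta_m(f_\mu,X)$ for every $\lambda\in\Lambda$;*

*$(a_2)$ $\alpha(f_\mu,G)<\beta_m(f_\mu,X)$ for some non-empty finite set $G\subseteq X$;*

*$(a_3)$ every filtering cover of $X$ has a member $A$ with $\alpha(f_\mu,A)<\beta_m(f_\mu,A)$.*

*Furthermore:*

*$(b)$ These assertions hold for every $\mu>\theta_m$.*

*$(c)$ If $m=1$, or if $M_J\neq\emptyset$ and $\rho_m(M_J)=\rho_m$, they hold only for $\mu>\theta_m$.*

*$(d)$ Suppose that they hold, that $\beta_m(f_\mu,X)=\alpha(f_\mu,F)$ for a set $F$ of at most $m$ points, and that all maximizing sequences of $\min_{x\in F}f_\mu(x,\cdot)$ converge to a common point. Then $G$ can be chosen with at most $m+1$ points.*

PROOF. Write $\beta=\beta_m(f_\mu,X)$. For finite $F$ we have $\alpha(f_\mu,F)\ge\inf_XJ-\mu\rho(F)$, with equality if $F\subseteq M_J$. Also, $\alpha(f_\mu,\{x\})=J(x)$. Hence
$$\inf_XJ-\mu\rho_m\le\beta\le\inf_XJ,\tag{3}$$
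and the first inequality is an equality in both cases of $(c)$.

Suppose that $(a_2)$ fails. For each non-empty finite $G$ and each $k\in\mathbf N$, choose $\lambda_{G,k}$ with $f_\mu(x,\lambda_{G,k})\ge\beta-1/k$ for all $x\in G$. Order the pairs $(G,k)$ componentwise. For every $x\in X$, the resulting net satisfies
$$\limsup c(x,\lambda_{G,k})\le\frac{J(x)-\beta}{\mu}.$$
By $(3)$, it satisfies $(2)$ with $\kappa=1/\mu$, so it has a cluster point $\lambda$. Lower semicontinuity gives $c(x,\lambda)\le(J(x)-\beta)/\mu$ for all $x$, and so $(a_1)$ fails. Thus $(a_1)$ implies $(a_2)$.

If $(a_2)$ holds, any filtering cover has a member $A\supseteq G$, and then
$$\alpha(f_\mu,A)\le\alpha(f_\mu,G)<\beta\le\beta_m(f_\mu,A).$$
This is $(a_3)$. In turn, $(a_3)$ applied to the cover $\{X\}$ gives $(a_1)$.

To prove $(b)$, let $\mu>\theta_m$. For each $\lambda$ there is $x$ with $J(x)-\inf_XJ<\mu(c(x,\lambda)-\rho_m)$. Thus
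$$\inf_{x\in X}f_\mu(x,\lambda)<\inf_XJ-\mu\rho_m\quad\text{for all }\lambda\in\Lambda,\tag{4}$$
and $(a_1)$ follows from $(3)$.

To prove $(c)$, let $0<\mu\le\theta_m$, and let $(\mu_k)$ be a strictly increasing sequence of positive numbers tending to $\mu$. Since $\mu_k<\theta_m$, there is $\lambda_k$ such that
$$c(x,\lambda_k)\le\rho_m+\frac{J(x)-\inf_XJ}{\mu_k}\quad\text{for all }x\in X.$$
The sequence $(\lambda_k)$ satisfies $(2)$ with $\kappa=1/\mu$. At a cluster point $\lambda$ we get $f_\mu(x,\lambda)\ge\inf_XJ-\mu\rho_m=\beta$ for all $x$. So $(a_1)$ fails.

To prove $(d)$, let $\lambda_F$ be the common limit. By $(a_1)$, there is $x$ with $f_\mu(x,\lambda_F)<\beta$. Put $G=F\cup\{x\}$. If $\alpha(f_\mu,G)\ge\beta$, there is a sequence $(\lambda_k)$ with $\min_Gf_\mu(\cdot,\lambda_k)\ge\beta-1/k$. It is maximizing for $\min_Ff_\mu$, so it converges to $\lambda_F$. Upper semicontinuity of $f_\mu(x,\cdot)$ then gives $f_\mu(x,\lambda_F)\ge\beta$, a contradiction. △

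**REMARK 3.1.** – Theorem 3.1 contains Theorem A and its refinement in [14]. In that setting, take $c=\varphi\circ\Psi$ and $u\in M_J$. Since $\Psi(u,\cdot)$ is open and injective, $c(u,\cdot)$ is bounded away from zero outside each neighbourhood of $\lambda_u$. So $c(u,\lambda_i)\to0$ implies $\lambda_i\to\lambda_u$. Hence $(J,c)\in\mathcal A_1$, and $(d)$ applies with $F=\{u\}$.

It remains to see that $\theta_1=\theta$. The inner infimum in the definition of $\theta_1$ is $0$ unless $\lambda=\lambda_u$ for all $u\in M_J$. If such a $\lambda$ exists, the inner infimum there equals $\theta$. If not, $\theta=0$.

**REMARK 3.2.** – Here are two further cases, in which $J$ is any function bounded below.

First, $(J,c)\in\mathcal A_m$ if $\rho_m<+\infty$ and some $c(x,\cdot)$ is inf-compact. For every $m$, this covers $c(x,\lambda)=\|\Phi(x)-\lambda\|^p$, where $p>0$, $\Lambda$ is a reflexive Banach space with the weak topology, and $\Phi:X\to\Lambda$ is bounded.

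Second, $(J,c)\in\mathcal A_1$ if $\Lambda$ is a Banach space and $c(x,\lambda)=\varphi(\Phi(x)-\lambda)$, where $\Phi:X\to\Lambda$ is arbitrary and $\varphi$ is as in Theorem A with $y_0=0$. Indeed, let $(\lambda_i)$ satisfy $(2)$ and let $\delta>0$. Choose $x$ with $\kappa(J(x)-\inf_XJ)<\inf_{\|y\|\ge\delta}\varphi(y)$. Then eventually $\|\Phi(x)-\lambda_i\|<\delta$, so the net is Cauchy.

For $m\ge2$, outside the case in $(c)$, we claim only that $\mu>\theta_m$ is sufficient.

We turn to what $(1)$ implies about global minima.

**THEOREM 3.2.** – *Let $f\in\mathcal B(X,\Lambda)$ satisfy $(1)$. Then $\Sigma_m\ne\emptyset$. If $X$ is Hausdorff, the following also hold:*

*$(a)$ $\Sigma_m$ has finite codimension in $\Lambda$.*

*$(b)$ $\tilde H^*(M(\lambda)^{[m]})\neq0$ for some $\lambda\in\Lambda$.*

*$(c)$ Let $d\ge0$ be an integer such that $H^k(M(\lambda))=0$ for all $k>d$ and all $\lambda$, as happens when $\dim M(\lambda)\le d$ for all $\lambda$. Then*
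$$\operatorname{codim}_\Lambda\Sigma_m\le m(d+1).$$

*$(d)$ If the hypothesis of $(c)$ holds with $d=0$, then the set of all $\lambda$ for which $M(\lambda)$ has at least $m+1$ connected components has codimension at most $m$.*

The proof uses two propositions.

**PROPOSITION 3.1.** – *Let $K$ be a non-empty compact Hausdorff space with $H^k(K)=0$ for all $k>d$. Then:*

*$(i)$ $\tilde H^k(K^{[m]})=0$ for all $k\ge m(d+1)$;*

*$(ii)$ if $d=0$ and $K$ has at most $m$ components, then $\tilde H^*(K^{[m]})=0$.*

PROOF. For a non-empty compact Hausdorff space $L$, apply (H1) to the closed cone over $L$ and its base. This gives $H_c^0(CL)=0$ and $H_c^{k+1}(CL)=\tilde H^k(L)$. In particular, $E=H_c^*(CK)$ is concentrated in degrees $1,\dots,d+1$.

Multiplying all the weights $t_i$ by the cone coordinate identifies $C(K^{[m]})$ with $(CK)^m/\mathfrak S_m$. By (H2), $\tilde H^k(K^{[m]})$ is therefore the part of degree $k+1$ of $(E^{\otimes m})^{\mathfrak S_m}$, where permutations act with the graded sign rule. Since $E^{\otimes m}$ vanishes in degrees above $m(d+1)$, we get $(i)$.

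In case $(ii)$, $E$ is concentrated in degree $1$ and has dimension at most $m-1$. The invariant tensors are then the alternating ones, and $\bigwedge^mE=0$. △

**PROPOSITION 3.2.** – *Let $P\subset\mathbf R^n$ be a compact convex set with non-empty interior $U$, and let $K$ be a compact Hausdorff space. Let $M$ be a multifunction from $P$ to $K$ with non-empty values and compact graph. Let $g:K^{[m]}\to P$ be continuous and satisfy*
$$\lambda\notin g(M(\lambda)^{[m]})\quad\text{for all }\lambda\in P.\tag{5}$$
*Then there are an integer $k\ge0$ and a non-empty compact set $C\subset U$ such that $\dim C\ge n-1-k$ and $\tilde H^k(M(\lambda)^{[m]})\ne0$ for all $\lambda\in C$.*

PROOF. Condition $(5)$ forces $n\ge1$. Put
$$\Gamma=\{(\lambda,\zeta)\in P\times K^{[m]}:\zeta\in M(\lambda)^{[m]}\}.$$
This set is compact. Indeed, it is a continuous image of the compact set of all $(\lambda,x_1,\dots,x_m,t)$ with $x_i\in M(\lambda)$ and $t$ in the standard simplex. Let $\pi(\lambda,\zeta)=\lambda$ and $q(\lambda,\zeta)=g(\zeta)$. Then $\pi:\Gamma\to P$ is onto, its fibres are the spaces $M(\lambda)^{[m]}$, and $q\ne\pi$ everywhere.

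Compose $q$ with a homothety centred in $U$, of ratio slightly less than $1$. By compactness we still have $q\ne\pi$ everywhere, and now $q(\Gamma)\subset U$. Let $\sigma(\gamma)$ be the point where the ray from $q(\gamma)$ through $\pi(\gamma)$ meets $\partial P$. The map $\sigma$ is continuous and agrees with $\pi$ on $\pi^{-1}(\partial P)$. So $\pi$ and $\sigma$ are linearly homotopic as maps of pairs $(\Gamma,\pi^{-1}(\partial P))\to(P,\partial P)$. Since $\sigma(\Gamma)\subseteq\partial P$, (H1) shows that
$$\pi^*:\ \mathbf Q\cong H_c^n(U)\longrightarrow H^n_c(\pi^{-1}(U))\quad\text{is zero}.\tag{6}$$

On $U$, let $\mathcal S_0$ be the cokernel of the injection $\mathbf Q\to\pi_*\mathbf Q$, and let $\mathcal S_k=R^k\pi_*\mathbf Q$ for $k\ge1$. The stalk of $\mathcal S_k$ at $\lambda$ is $\tilde H^k(M(\lambda)^{[m]})$. In terms of (H3), $\pi^*$ is the composition
$$H_c^n(U)\to E_2^{n,0}\to E_\infty^{n,0}\hookrightarrow H_c^n(\pi^{-1}(U)).$$
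The first arrow is injective if $H_c^{n-1}(U;\mathcal S_0)=0$. The second is injective if $E_2^{n-1-k,k}=0$ for $1\le k\le n-1$, since the differentials arriving at $(n,0)$ start from these positions. Hence, by $(6)$, there is $k\in\{0,\dots,n-1\}$ such that, with $j=n-1-k$,
$$H_c^j(U;\mathcal S_k)\ne0.$$

The sheaf $\mathcal S_k$ is the direct limit of its subsheaves generated by finitely many local sections. By (H3), one of them has $H_c^j\ne0$. Adding its generators one at a time and using the long exact sequences, we find a subquotient $\mathcal T$ of $\mathcal S_k$ which has $H^j_c(U;\mathcal T)\ne0$ and is generated by a single section $s$ over an open set $O\subseteq U$.

The set $Z=\{\lambda\in O:s_\lambda\ne0\}$ is closed in $O$. As $\mathbf Q$ is a field, $\mathcal T$ is the constant sheaf on $Z$, extended by zero. Thus $H_c^j(Z)\neq0$. So $Z$ is non-empty and, by (H4), $\dim Z\ge j$. The stalks of $\mathcal S_k$ are non-zero on $Z$. Finally, $Z$ is a countable union of compact sets, and by the countable sum theorem of dimension theory one of them has dimension at least $j$. △

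*Proof of Theorem 3.2.* Fix $r$ with $\alpha(f,X)<r<\beta_m(f,X)$, and put
$$W(v)=\{x\in X:f(x,v)>r\}\qquad(v\in\Lambda).$$
Call a family of sets an *$m$-cover* of $X$ if every subset of $X$ with at most $m$ points lies in one of its members. By the choice of $r$, the sets $W(v)$ form an $m$-cover.

*Step 1: reduction to a polytope.* Let $X^+=X\cup\{\infty\}$ be the Alexandroff extension of $X$, in which the open neighbourhoods of $\infty$ are the complements of the closed compact subsets of $X$. The sets $(W(v)\cup\{\infty\})^m$ form an open cover of the compact space $(X^+)^m$. So there is a finite set $V=\{u_1,\dots,u_N\}\subseteq\Lambda$ such that the sets $W(u_j)$ form an $m$-cover of $X$.

Let $S$ be a convex set of finite dimension $n$ with $V\subseteq S\subseteq\Lambda$. Fix $w\in\operatorname{ri}S$ and, for $t\in\,]0,1]$, put $u_j^t=(1-t)u_j+tw\in\operatorname{ri}S$. By quasi-concavity, the sets $W(u_j)\cap W(u_j^t)$ increase as $t$ decreases to $0$. By concavity or continuity, their union is $W(u_j)$. Using the compactness of $(X^+)^m$ again, we find $t$ such that, with $v_j=u_j^t$, the sets $W_j=W(v_j)$ form an $m$-cover of $X$.

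Choose an $n$-dimensional convex polytope $P\subseteq\operatorname{ri}S$ containing $v_1,\dots,v_N$. If $x\in M(\lambda)$, then $f(x,\lambda)\le\alpha(f,X)<r$. So quasi-concavity gives
$$\lambda\notin\operatorname{conv}\{v_j:x\in W_j\}\quad\text{whenever }x\in M(\lambda).\tag{7}$$

*Step 2: the graph of $M$.* Let $K$ be the union of the sets $X\setminus W(v)$ as $v$ runs over the vertices of $P$. It is compact and, by quasi-concavity, contains the non-empty set $M(\lambda)$ for every $\lambda\in P$.

Each $f(x,\cdot)$ is continuous on $\operatorname{ri}S$, so $\inf_Xf$ is upper semicontinuous there. Also, $f$ is jointly lower semicontinuous on $X\times\operatorname{ri}S$. To see this, let $f(x_0,\lambda_0)>a$. Take a simplex in $\operatorname{ri}S$ which is a neighbourhood of $\lambda_0$ and at whose vertices $f(x_0,\cdot)>a$. For $x$ near $x_0$, we have $f(x,\cdot)>a$ at the vertices, and hence on the whole simplex.

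It follows that the graph of $M$ over $P$ is closed in $P\times K$.

*Step 3: $\Sigma_m$ is non-empty.* Since $K$ is compact, the projection $P\times K\to P$ is a closed map. So the sets $O_j=\{\lambda\in P:M(\lambda)\subseteq W_j\}$ are open in $P$. If $\Sigma_m$ were empty, they would cover $P$. For a subordinate partition of unity $(b_j)$, Brouwer's theorem would give $\lambda\in P$ with $\lambda=\sum_jb_j(\lambda)v_j$. This contradicts $(7)$.

From now on, $X$ is Hausdorff.

*Step 4: a map on the symmetric join.* For each $(x_1,\dots,x_m)\in K^m$, the set $\{x_1,\dots,x_m\}$ has a closed neighbourhood in $K$ contained in some $W_j$. The $m$-th powers of finitely many of these neighbourhoods cover $K^m$. So there are closed sets $K_j\subseteq K\cap W_j$ forming an $m$-cover of $K$. Choose continuous functions $h_j:K\to[0,1]$ equal to $1$ on $K_j$ and to $0$ outside $W_j$.

For $\zeta=[t_1x_1,\dots,t_mx_m]\in K^{[m]}$, put
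$$a_j(\zeta)=\max\Big\{0,\ \sum_{i=1}^mt_ih_j(x_i)-1+\frac1m\Big\},\qquad g(\zeta)=\frac{\sum_ja_j(\zeta)v_j}{\sum_ja_j(\zeta)}.$$
The functions $a_j$ are well defined and continuous. Some $K_j$ contains all the $x_i$, and then $a_j(\zeta)=1/m$. So $g:K^{[m]}\to P$ is well defined and continuous.

Let $\zeta\in M(\lambda)^{[m]}$, and choose $i$ with $t_i\ge1/m$. Then $x_i\in M(\lambda)$. If $x_i\notin W_j$, then $\sum_lt_lh_j(x_l)\le1-1/m$, and so $a_j(\zeta)=0$. Hence $g(\zeta)\in\operatorname{conv}\{v_j:x_i\in W_j\}$, and $(7)$ gives $g(\zeta)\ne\lambda$. Thus $(5)$ holds.

*Step 5: conclusion.* Let $k$ and $C$ be given by Proposition 3.2. Their existence proves $(b)$. By Proposition 3.1$(ii)$, we have $C\subseteq\Sigma_m\cap\operatorname{ri}S$.

Under the hypothesis of $(c)$, Proposition 3.1$(i)$ gives $k+1\le m(d+1)$. So $\dim C\ge n-m(d+1)$, which proves $(c)$. If $d=0$, Proposition 3.1$(ii)$ shows that $M(\lambda)$ has more than $m$ components for every $\lambda\in C$, which proves $(d)$.

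For $(a)$, let $h=(h_1,\dots,h_N):K\to[0,1]^N$. The formula for $g$ shows that $g=g'\circ h^{[m]}$ for a continuous map $g':h(K)^{[m]}\to P$. So Proposition 3.2 also applies to $h(K)$, $g'$ and the multifunction $\lambda\to h(M(\lambda))$, whose values have dimension at most $N$. As above, we get a non-empty compact subset of $\operatorname{ri}S$, of dimension at least $n-m(N+1)$, on which $h(M(\lambda))$ has more than $m$ points. This set lies in $\Sigma_m$. Since $N$ does not depend on $S$, we conclude that $\operatorname{codim}_\Lambda\Sigma_m\le m(N+1)$. △

Combining the two theorems, we obtain the following.

**THEOREM 3.3.** – *Let $(J,c)\in\mathcal A_m$, where $X$ is a topological space and $\Lambda$ is a convex set endowed with a topology. Let $\mu>\theta_m$ and let $\mathcal N$ be a filtering cover of $X$.*

*Then there is $A\in\mathcal N$ with the following property. Let $D\subseteq\Lambda$ be a convex set such that $f_\mu|_{A\times D}\in\mathcal B(A,D)$ and*
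$$\sup_{\lambda\in D}\min_{x\in F}f_\mu(x,\lambda)=\alpha(f_\mu,F)\quad\text{for all }F\subseteq A\text{ with }1\le\operatorname{card}F\le m.\tag{8}$$
*Then the conclusions of Theorem 3.2 hold for $f_\mu|_{A\times D}$.*

PROOF. Take $A$ as in $(a_3)$ of Theorem 3.1. Replacing $\Lambda$ by $D$ does not increase $\alpha(f_\mu,A)$ and, by $(8)$, does not change $\beta_m(f_\mu,A)$. So $f_\mu|_{A\times D}$ satisfies $(1)$. △

**REMARK 3.3.** – Condition $(8)$ holds for $D=\Lambda$. It holds for every dense $D$ if $c$ is continuous in $\Lambda$. For $m=1$ and in the setting of Theorem A, it holds for $D=\operatorname{conv}\{\lambda_x:x\in A\}$. In this last case, the assertion $\Sigma_1\ne\emptyset$ gives Theorem 3.3 of [13].

The next result assumes no convexity of $c$.

**THEOREM 3.4.** – *Let $X$ be a compact Hausdorff space and $\Lambda$ a convex set in a real normed space. Let $J:X\to\mathbf R$ be lower semicontinuous and $c:X\times\Lambda\to[0,+\infty[$ continuous. Suppose that $c(x,\lambda_x)=0$ for all $x$, where $x\to\lambda_x$ is a continuous map from $X$ to $\Lambda$.*

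*Then, for every $\mu>\theta_1$, the conclusions of Theorem 3.2 hold for $f_\mu$ with $m=1$.*

PROOF. Inequality $(4)$ uses only the definition of $\theta_m$, so it is available here. It shows that the function
$$(x,\lambda)\to f_\mu(x,\lambda)-\min_Xf_\mu(\cdot,\lambda)$$
is positive on the compact set $\{(x,\lambda_x):x\in X\}$. This function is lower semicontinuous. Hence $M$ has closed graph, and there is $\delta>0$ such that $x\notin M(\lambda)$ whenever $\|\lambda-\lambda_x\|<\delta$.

Choose $V=\{u_1,\dots,u_N\}\subseteq\Lambda$ and a continuous partition of unity $h_1,\dots,h_N$ on $X$ such that $\|\lambda_x-u_j\|<\delta/2$ whenever $h_j(x)>0$. Let $S$ be a finite-dimensional convex set with $V\subseteq S\subseteq\Lambda$. Pick $v_j\in\operatorname{ri}S$ with $\|v_j-u_j\|<\delta/2$, and a convex polytope $P\subseteq\operatorname{ri}S$ of full dimension containing all the $v_j$.

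The map $g(x)=\sum_jh_j(x)v_j$ satisfies $\|g(x)-\lambda_x\|<\delta$. So $(5)$ holds with $K=X$ and $m=1$. Since $g$ factors through $(h_1,\dots,h_N)$, Step 5 above applies without change. △

We can now prove the results stated in Section 1.

*Proof of Theorem 1.1.* The function $f(x,\lambda)=J(x)-\mu\|x-\lambda\|$ belongs to $\mathcal B(X,\Lambda)$. By the choice of $\mu$,
$$\alpha(f,X)\le\sup_XJ-\mu\rho(X)<\inf_XJ-\mu\rho_m\le\beta_m(f,X).$$
Each $M(\lambda)$ is closed in $X$, so $\dim M(\lambda)\le\dim X$. Now apply $(a)$ and $(c)$ of Theorem 3.2. △

**REMARK 3.4.** – The bound $m(d+1)$ in Theorems 1.1, 3.2 and 3.3 is attained for all $m\ge1$, $d\ge0$ and $\Lambda=\mathbf R^n$ with $n\ge m(d+1)$.

Put $\nu=m(d+1)$, and write the Euclidean space $\mathbf R^\nu$ as an orthogonal sum of $m$ copies of $\mathbf R^{d+1}$. Let $X_0$ be the union of their unit spheres. Then
$$\operatorname{conv}X_0=\Big\{(p_1,\dots,p_m):\sum_i\|p_i\|\le1\Big\},$$
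and every supporting hyperplane of this body contains at most one point of each sphere.

Fix $p$ with all $p_i\ne0$ and $\sum_i\|p_i\|<1$. The point $p$ is not a convex combination of $m$ points of $X_0$. Indeed, such a combination would have to use one point of each sphere, which would give $\sum_i\|p_i\|=1$.

Let $T$ be a projective automorphism of the closed unit ball with $T(p)=0$, that is, an isometry of the Klein model of hyperbolic space. It preserves the unit sphere, convex hulls and supporting hyperplanes. So $X=T(X_0)$ is a $d$-dimensional compact subset of the unit sphere with these properties:

- $0\in\operatorname{conv}X$;
- every supporting hyperplane of $\operatorname{conv}X$ in $\mathbf R^\nu$ contains at most $m$ points of $X$;
- for some $\delta>0$, by compactness, $\operatorname{dist}(0,\operatorname{conv}F)\ge\delta$ for every $F\subseteq X$ with at most $m$ points.

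Regard $X$ as a subset of $\mathbf R^n$, and take $J=0$ and $c(x,\lambda)=\|x-\lambda\|$. For $x\in X$ we have $\|x-\lambda\|^2=1-2\langle x,\lambda\rangle+\|\lambda\|^2$. The first property gives $\rho(X)=1$. Taking for $\lambda$ the point of $\operatorname{conv}F$ nearest to $0$, the third gives $\rho_m\le\sqrt{1-\delta^2}$. Hence $\theta_m=0$, and the three theorems apply for every $\mu>0$.

By the second property, $\lambda$ has at most $m$ farthest points in $X$ unless it is orthogonal to $\mathbf R^\nu$. In that case all points of $X$ are farthest, and there are at least $2m$ of them. Thus $\Sigma_m$ is a linear subspace of dimension exactly $n-m(d+1)$.

*Proof of Theorem 1.2.* By concavity, replacing $\Lambda$ by its interior does not change $\sup_\Lambda f(x,\cdot)$. So we may assume that $\Lambda$ is open. By the Eberlein–Šmulian theorem, the sublevel sets of each $f(\cdot,\lambda)$ are weakly compact.

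Apply Theorem 3.2$(b)$ with $m=1$ and the weak topology on $X$. We get $\lambda^*\in\Lambda$ such that $M=M(\lambda^*)$ has $\tilde H^*(M)\ne0$. By the Palais–Smale condition, $M$ is norm compact, so the weak and norm topologies agree on it.

Put $f^*=f(\cdot,\lambda^*)$. Adding a constant to $f$, assume that $\min f^*=0$. By (H1), there is $\varepsilon>0$ such that a non-zero class in $\tilde H^*(M)$ extends to the weakly compact set $\{f^*\le6\varepsilon\}$. Consequently,
$$M\text{ cannot be contracted to a point within }\{f^*\le6\varepsilon\}.\tag{9}$$
This holds for weakly continuous homotopies, and so also for norm continuous ones.

The function $\inf_Xf$ is finite, concave and upper semicontinuous on an open convex subset of a Banach space, hence continuous. So there are $\delta,L>0$ such that $\lambda^*+w\in\Lambda$ and $f(\cdot,\lambda^*+w)\ge-L$ whenever $\|w\|\le\delta$. For such $w$ and $t\in\,]0,1[$, concavity on the segment from $\lambda^*-w$ to $\lambda^*+w$ gives
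$$(1-t)f^*-tL\le f(\cdot,\lambda^*+tw)\le(1+t)f^*+tL.$$
Take $t=\min\{1/2,\varepsilon/L\}$, and let $\Omega$ be the open ball with centre $\lambda^*$ and radius $t\delta$. Fix $\lambda\in\Omega$ and put $I=f(\cdot,\lambda)$. Then
$$\tfrac12f^*-\varepsilon\le I\le2f^*+\varepsilon.\tag{10}$$
In particular,
$$M\subseteq\{I\le\varepsilon\}\subseteq\{I\le2\varepsilon\}\subseteq\{f^*\le6\varepsilon\}.$$

We use the deformation lemma in the following form ([6], Chapter I). If a $C^1$ function $I$ on a Banach space satisfies the Palais–Smale condition and has no critical value in $[a,b]$, then $\{I\le a\}$ is a strong deformation retract of $\{I\le b\}$.

Let $Q=\{sx:x\in M,\ s\in[0,1]\}$, a norm compact set, and put $b=2\max_Qf^*+3\varepsilon$. By $(10)$, $Q\subseteq\{I\le b\}$, so $M$ can be contracted within $\{I\le b\}$. By $(9)$, the set $\{I\le2\varepsilon\}$ is therefore not a retract of $\{I\le b\}$. Hence $I$ has a critical value in $[2\varepsilon,b]$.

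Next, let $u$ be a global minimum of $I$, so that $I(u)\le\varepsilon$. Suppose that $u$ is the only critical point with value less than $2\varepsilon$. Choose a ball $B\subseteq\{I\le2\varepsilon\}$ centred at $u$. By Ekeland's principle and the Palais–Smale condition, every minimizing sequence of $I$ converges to $u$. So $\{I\le a\}\subseteq B$ for some $a>I(u)$. If $a\ge\varepsilon$, then $M\subseteq B$. If $a<\varepsilon$, the deformation lemma on $[a,\varepsilon]$ moves $M$ into $B$ within $\{I\le\varepsilon\}$. Either case contradicts $(9)$.

Thus $I$ has at least two critical points with values below $2\varepsilon$, and one with value in $[2\varepsilon,b]$. By $(10)$, all three lie in $\{f^*\le2b+2\varepsilon\}$, a bounded set that does not depend on $\lambda$. △

*Proof of Theorem 1.3.* Take $\Lambda=X$ and $c(x,\lambda)=\|x-\lambda\|^2$. By Remark 3.1, $(J,c)\in\mathcal A_1$ and $\theta_1=\theta$. By Theorem 3.1, applied to the cover $\{X\}$, the function
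$$f(x,\lambda)=J(x)-\frac\mu2\|x-\lambda\|^2$$
satisfies $(1)$ with $m=1$. Since $\mu<2\eta$, each $f(\cdot,\lambda)$ is coercive. As $X$ is finite-dimensional, it also satisfies the Palais–Smale condition. Its critical points are the solutions of $J'(x)-\mu x=-\mu\lambda$. So, if $\Omega$ is given by Theorem 1.2, the equation $J'(x)-\mu x=y$ has at least three solutions for every $y$ in the open set $-\mu\Omega$. △
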